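# The Worst Case of Greedy Model Minimization for Unsupervised Tagging

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case behavior of MLC, the greedy algorithm of Ravi, Vassilvitskii and Rastogi (2014) for tagging a corpus with few distinct tag bigrams. Its published guarantee assumes that the greedy choices preserve a nearly optimal solution. We drop this assumption. We allow tagsets of any size, and we let the algorithm select a tag bigram again while it remains useful, as the published proof requires.

For corpora with $m$ tokens and optimum at most $k$, where $k\ge 6$, the worst-case expected size of the output grammar is
$$\min_{g\ge 0}\ \big(k(g+1)\big)^g\, m^{2/(g+2)},$$
up to constant factors in the bound and in $k$. It follows that the approximation ratio is $\Theta(m^{2/3})$. For fixed $k\ge6$, the worst-case size is $\exp\big((2+o(1))\sqrt{\ln m\ln\ln m}\big)$. The lower bounds need only two tags per word and five words per sentence. If reselection is forbidden, as in the original pseudocode, the ratio becomes $\Theta(m)$.

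## 1 Introduction

A tagger can be trained from raw text and a dictionary of the tags allowed for each word (Merialdo, 1994). One successful method first finds a small set of tag bigrams that suffices for the text, and then uses it to initialize Expectation Maximization (Ravi and Knight, 2009). Finding the smallest such set is NP-hard, so large corpora call for approximation.

Ravi et al. (2014) proposed a greedy algorithm, MLC, and a distributed implementation, DMLC. The algorithm repeatedly selects the most frequent available tag bigram and permanently assigns its tags to the words that it fits. Their guarantee is an $O(c\log m)$ approximation under *$c$-feasibility*: after every iteration, the tags fixed so far must extend to a solution within a factor $c$ of the optimum. They note that the assumption can fail, but give no bound on $c$.

In this work, we ask how much damage the permanent assignments can do. A wrong tag creates a new context for its neighbors. That context can make further wrong tags look attractive, and these create new contexts in turn. However, errors spread only through adjacent pairs of untagged words, and the greedy rule steadily exhausts such pairs. We find the exact balance between these two effects.

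### 1.1 Our Contributions

Throughout, the tagset is unrestricted. Except in the last item, the algorithm may select a tag bigram more than once (Section 4.1).

- We prove an upper bound on the expected grammar size that holds for every corpus (Theorem 1). We match it for all $m$ and all $k\ge6$, up to constant factors in the bound and in $k$ (Theorem 2).

- We deduce that the approximation ratio is $\Theta(m^{2/3})$. A constant optimum does not restore a polylogarithmic ratio, although it does give the ratio $m^{o(1)}$.

- The matching corpora have two tags per word and at most five words per sentence. They cause no random choices and work for every tie-breaking rule.

- If reselection is forbidden, the expected grammar size can be $\Omega(m)$ when the optimum is at most 15 (Proposition 1).

## 2 Related Work

Ravi and Knight (2009) minimized the grammar by integer programming. Ravi et al. (2010) gave a two-phase greedy method, which Garrette and Baldridge (2012) refined for incomplete dictionaries. The closest result to ours is Lemma 1 of Ravi et al. (2014), the conditional guarantee described above. We know of no earlier nontrivial unconditional guarantee for MLC.

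The underlying problem asks for paths that use few edge labels, a type of problem studied by Hassin et al. (2007). Our subject is a particular algorithm. In this respect the work is closer to worst-case analyses of grammar-based compressors (Charikar et al., 2005; Bannai et al., 2021) and of byte-pair encoding (Kozma and Voderholzer, 2026), which have different objectives.

We borrow two ideas from the classical analysis of greedy set cover (Johnson, 1974). The largest available gain bounds the number of uncovered elements, and decoys of geometrically decreasing size can keep the greedy rule away from the optimum. The additional difficulty here is that each greedy choice changes what the optimal labels can cover.

## 3 Model

We use the model of Ravi et al. (2014). A corpus is a list of nonempty sentences with $m$ word tokens in total. Each word has a nonempty set of allowed tags. Each sentence is surrounded by the markers *start* and *end*, which we count as neither words nor tags.

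A *bigram* is a pair of adjacent positions, possibly including a marker. There are at most $2m$ bigrams. A tagging gives each bigram a *label*, the ordered pair of its tags or markers.

**Problem 1** (Minimum Label Cover)**.** *Choose an allowed tag for each word so that the number $\phi$ of distinct labels in the corpus is as small as possible.*

We call the least value of $\phi$ the *optimum*. The approximation ratio of an algorithm on a corpus is the expected value of $\phi$ for its output, divided by the optimum.

## 4 Algorithm

In this section we state the algorithm and prove the upper bound.

### 4.1 MLC Algorithm

Initially every word is *free* and every bigram is *uncovered*. A label $(t',t)$ *fits* a bigram if the bigram is uncovered, $t'$ is currently allowed at its left position, and $t$ is currently allowed at its right position. The *count* of a label is the number of bigrams that it fits.

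> **Algorithm 1: MLC** (Ravi et al., 2014). Repeat until no word is free:
>
> 1. Select a label $(t',t)$ of largest count.
> 2. In each bigram that it fits, offer $t'$ to the left position and $t$ to the right position.
> 3. A word offered two different tags keeps one, chosen by an independent fair coin. All other offers are kept.
> 4. Each fitted bigram whose positions kept $t'$ and $t$, respectively, becomes *covered*. Its words become *fixed* and lose their other tags.

Ties may be broken by any rule that does not depend on future coins. Counts never increase. Each bigram fitted by the selected label is covered with probability at least $1/4$, so the algorithm terminates with probability one.

A selected label can retain a positive count because of Step 3. The original pseudocode excludes such a label from later iterations, and we call that version MLC-ONCE. The original proof compares the selected label with an arbitrary label of a remaining solution, so it needs the version above. The two versions agree on every run in which no coin is tossed. We treat MLC-ONCE in Section 6.3. We do not analyze the optional speedups of DMLC.

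If the size of a solution counts all its labels, then the least $c$ for which a run is $c$-feasible is exactly the ratio achieved by that run. Indeed, the output is consistent with every intermediate state, and it is the only tagging consistent with the final state. Our bounds on the ratio are therefore also bounds on $c$.

### 4.2 Counting the Tags

Fix a corpus with optimum at most $k$, and an optimal tagging. This tagging uses at most $k$ tags, since each of them begins a label. For the analysis, we continue the algorithm until every bigram is covered, which does not change the output.

For real $\theta>0$, *stage $\theta$* is the first moment at which all counts are at most $\theta$. Smaller stages come later. A bigram is *live* if it contains a free word. At stage $\theta$, let $X(\theta)$ be the number of distinct tags on fixed words, and let $Y(\theta)$ be the number of live bigrams.

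**Lemma 1.** *For $\theta'\ge\theta>0$, every run satisfies*
$$Y(\theta)\le k\theta'+2k\theta X(\theta'), \tag{1}$$
$$\phi\le k\theta'+2k\theta X(\theta')+4X(\theta')X(\theta). \tag{2}$$

*Proof.* Divide the bigrams into three classes.

In the first class, no word is fixed at stage $\theta'$. At that stage each such bigram is fitted by its label in the optimal tagging. The class therefore has at most $k\theta'$ members.

In the second class, one word is fixed at stage $\theta'$, say to $x$, and the other is still free at stage $\theta$. Let $z$ be the optimal tag of the free word. At stage $\theta$ the bigram is fitted by $(x,z)$ or $(z,x)$. There are at most $2kX(\theta')$ such labels, each of count at most $\theta$.

Every remaining bigram has a fixed word at stage $\theta'$ and no free word at stage $\theta$. This proves (1). The remaining bigrams carry at most $2X(\theta')(X(\theta)+1)$ distinct labels, where the extra 1 accounts for markers. This is at most $4X(\theta')X(\theta)$, because $X(\theta')\le X(\theta)$ are nonnegative integers. This proves (2). □

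Next we show that live bigrams must pay for new tags. Write $\|Z\|=(\mathbb E Z^2)^{1/2}$.

**Lemma 2.** *For every $\theta>0$,*
$$\|X(\theta)\|\le 24\sum_{i\ge1}\frac{\|Y(2^i\theta)\|}{2^i\theta}.$$

*Proof.* Call an iteration *novel* if the selected label contains a tag that no fixed word carries. Let $\nu$ be the number of novel iterations between stages $2\theta$ and $\theta$. Then $X(\theta)\le X(2\theta)+2\nu$.

In each of these iterations the label fits more than $\theta$ bigrams. All of them are live, since only a free word can accept the new tag. The number of live bigrams therefore falls by at least $\theta/4$ in conditional expectation. It never rises.

Condition on the run up to stage $2\theta$, and put $\beta=4Y(2\theta)/\theta$. From any later state, the expected number of novel iterations remaining before stage $\theta$ is at most $\beta$. Now $\nu^2\le2\sum_{i=1}^{\nu}(\nu-i+1)$. Conditioning the $i$th summand on the history just before the coins of the $i$th novel iteration gives
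$$\mathbb E\nu^2\le2\beta\,\mathbb E\nu\le2\beta^2.$$
Removing the conditioning, we get $\|\nu\|\le4\sqrt2\,\|Y(2\theta)\|/\theta$. By the triangle inequality,
$$\|X(\theta)\|\le\|X(2\theta)\|+24\,\frac{\|Y(2\theta)\|}{2\theta}.$$
Iterate this inequality, using $X(\theta)=0$ for $\theta\ge2m$. □

### 4.3 An Unconditional Guarantee

Each pass through the two lemmas reduces the exponent in the bound on $X$.

**Theorem 1.** *On every corpus with at most $m$ tokens and optimum at most $k$, and for every integer $g\ge0$, MLC satisfies*
$$\mathbb E\phi\le70\,\big(104\,k(g+1)\big)^g\,m^{2/(g+2)}.$$

*Proof.* For $g=0$, use $\phi\le2m$. Let $g\ge1$, and set
$$M=48m,\qquad K=104\,k(g+1),\qquad e_h=\frac{(h-1)(h+2)}2,\qquad S_h(\theta)=\Big(\frac{MK^{e_h}}{\theta}\Big)^{1/h}.$$
We claim that
$$\|X(\theta)\|\le S_h(\theta)\qquad\text{for all }\theta>0\text{ and }1\le h\le g+1. \tag{3}$$
For $h=1$, this follows from Lemma 2 and $Y\le2m$.

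Suppose (3) holds for some $h\le g$. Given $\theta$, define $R$ by $R^{h+1}=MK^{e_h}/\theta$. Since $e_{h+1}=e_h+h+1$, we have $S_h(R\theta)=R$ and $S_{h+1}(\theta)=KR$.

If $R\ge1$, then (1) with $\theta'=R\theta$ gives $\|Y(\theta)\|\le3kR\theta$. If $R<1$, then $R\theta\ge M$, so the same bound follows from $Y\le2m$. Hence $\|Y(\theta)\|/\theta\le(3k/K)S_{h+1}(\theta)$ for every $\theta$. Lemma 2 now gives
$$\|X(\theta)\|\le\frac{72k}{K}\,S_{h+1}(\theta)\sum_{i\ge1}2^{-i/(h+1)}\le\frac{72k(h+1)}{K\ln2}\,S_{h+1}(\theta)\le S_{h+1}(\theta).$$
This proves (3).

Finally, choose $R\ge 1$ with $R^{g+2}=MK^{e_g}$, so that $R^2=M^{2/(g+2)}K^{g-1}$. By (3),
$$\|X(R^2)\|\le S_g(R^2)=R,\qquad \|X(R)\|\le S_{g+1}(R)=KR.$$
Apply (2) with $\theta'=R^2$ and $\theta=R$. The Cauchy–Schwarz inequality gives
$$\mathbb E\phi\le3kR^2+4KR^2\le5K^gM^{2/(g+2)}.$$
Since $5\cdot48^{2/3}<70$, the theorem follows. □

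## 5 Worst-Case Corpora

We now build corpora in which every word has one good tag and one decoy, and the algorithm always takes the decoy. The decoys form a forest, in which each generation supplies the contexts for the next.

### 5.1 Construction

Take integers $b,g\ge1$ and $1\le\rho\le b$, and put $B=2bg$. We define a corpus $\mathcal C(b,g,\rho)$.

**Forest:** There are $\rho$ roots, of depth 0 and *rank* 0. We regard them as siblings. Every node of depth at most $g$ has $B$ children, $b$ of each rank $0,\dots,2g-1$. Thus depth $h$ has $N_h=\rho B^h$ nodes, and the leaves have depth $g+1$. Write $v'$ for the parent of $v$ and $v''$ for its grandparent.

**Weights:** Set
$$W_{g+1}=N_g,\qquad W_h=3^{2g+3}N_hW_{h+1}\quad(0\le h\le g).$$
A node $v$ of depth $h$ and rank $j$ has weight $w_v=3^jW_h$. All weights are multiples of $N_g$, which is a multiple of $2b$.

**Dictionary:** Every node is a tag. There are $2b$ further tags $z_i$, one for each *color* $i\in\mathbb Z_{2b}$. For every node $v$ and color $i$, there is a word type with tag set $\{v,z_i\}$. All words of a sentence have the same color, so we specify a sentence by a color and a sequence of nodes.

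**Sentences:** Each non-leaf $v$ *owns* $w_v$ sentences, equally many of each color, with the sequence
$$v''\ \ v'\ \ v\ \ v'\ \ v''.$$
Ancestors that do not exist are omitted.

For the leaves, fix a coloring $\chi$ of the nodes of depth $g$ that uses all colors equally often. For each leaf $v$ of rank $j$ and each node $x$ of depth $g$, the leaf owns $3^j$ sentences of color $\chi(v')+\chi(x)$ with the sequence
$$v''\ \ v'\ \ v\ \ x\ \ x'.$$
A leaf therefore also owns $w_v$ sentences, equally many of each color. In both cases, we call the word at $v$ the *center* of the sentence.

Summing over ranks, the number of sentences of any one color owned by nodes of depth $h+1$ is
$$\frac1{2b}\cdot N_h\,b\,\frac{3^{2g}-1}{2}\,W_{h+1}\le\frac{W_h}{108}.$$
Since $W_{h+1}\le W_h/2$, it follows that
$$\text{nodes of depth greater than }h\text{ own at most }W_h/54\text{ sentences of each color.} \tag{4}$$

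**Lemma 3.** *The corpus $\mathcal C(b,g,\rho)$ has optimum at most $6b$. Its number of tokens is at most*
$$\mu(b,g,\rho)=\big(3^{2g+3}\rho B^{(g+1)/2}\big)^{g+2}.$$

*Proof.* Tag every word of color $i$ with $z_i$. This uses at most three labels per color.

By (4), there are at most $\rho W_0+2bW_0/54\le BW_0$ sentences, each with at most five words. The recurrence for the weights gives
$$BW_0=BN_g\prod_{h=0}^g\big(3^{2g+3}N_h\big)=3^{(2g+3)(g+1)}\rho^{g+2}B^{(g+1)(g+2)/2}.$$
Finally, $5\le3^{2g+3}$. □

### 5.2 Behavior of the Algorithm

**Lemma 4.** *On $\mathcal C(b,g,\rho)$, under every tie-breaking rule, MLC tosses no coin and gives every word its node tag. Its output has $\phi\ge\rho^2B^{2g+1}$.*

*Proof.* A *node label* is a label containing no $z_i$. Initially each bigram is fitted by exactly one node label. We show by induction that only node labels are selected.

Suppose this has held so far, and that some word is free. Each word has only one node tag, so no coin has been tossed. Every selected label has covered all the bigrams that it fitted, and every unselected node label retains its initial count.

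Let $\theta>0$ be the largest current count of a node label. If a word is free, the node labels of its two bigrams are unselected. Their initial counts are therefore at most $\theta$. Call a node $v$ *light* if $w_v\le\theta$.

Read the parent of a root as *start* on the left and *end* on the right. Then $(v',v)$ has initial count at least $w_v$ for every node $v$, and so does $(v,v')$ for every non-leaf $v$. This has two consequences.

(a) If a center is free, the owner of its sentence is light.

(b) If a non-center word is free and the owner of its sentence has depth $h+1$, then some node of depth $h$ is light. Indeed, that word lies in a bigram with node label $(u',u)$ or $(u,u')$ for some $u$ of depth $h$.

Also, a family of siblings has at most $b$ members of each rank. Hence
$$\text{the light members of a family of siblings have total weight at most }\tfrac32b\theta. \tag{5}$$

Consider a label containing $z_i$. It can fit only in sentences of color $i$. Call a sentence *exposed* if it has a free non-center word.

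Let $h$ be the least depth of a light node, which exists by (a) and (b). Then $W_h\le\theta$. By (b), the owners of exposed sentences have depth greater than $h$. A sentence has at most six bigrams, so by (4) the exposed sentences contribute at most $6W_h/54\le\theta/9$ to the count of the label.

In any other sentence, $z_i$ can be placed only on a free center. Such a sentence contributes at most one to the count, and only in one of the following cases.

- The label is $(u,z_i)$, where $u$ is a node or *start*. The owner is then a light child of $u$. One in $2b$ of its sentences has color $i$, so (5) bounds the total contribution by $3\theta/4$.

- The label is $(z_i,u)$, where $u$ is *end* or a node of depth less than $g$. The owner is again a light child of $u$, and the same bound holds.

- The label is $(z_i,u)$, where $u$ has depth $g$. The owner is then a light leaf $v$ with $\chi(v')=i-\chi(u)$, and each such leaf contributes at most $w_v/N_g$. There are $N_g/(2b)$ choices of $v'$. By (5), the total is again at most $3\theta/4$.

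The count of the label is thus at most $(1/9+3/4)\theta<\theta$. So the next selection is a node label, which completes the induction.

The output contains the label $(v,x)$ for every leaf $v$ and every node $x$ of depth $g$. There are $N_{g+1}N_g=\rho^2B^{2g+1}$ such pairs. □

## 6 Results

### 6.1 Matching Bounds

Let $\Phi(k,m)$ be the supremum of $\mathbb E\phi$ for MLC, over all tie-breaking rules and all corpora with at most $m$ tokens and optimum at most $k$. For real $x>0$, define
$$F(x,m)=\min_{g\in\{0,1,2,\dots\}}\big(x(g+1)\big)^g\,m^{2/(g+2)}.$$

**Theorem 2.** *There is an absolute constant $a>0$ such that, for all integers $k\ge6$ and $m\ge1$,*
$$a\,F(ak,m)\le\Phi(k,m)\le70\,F(104k,m).$$
*The lower bound holds for every tie-breaking rule, on corpora with two tags per word and at most five words per sentence.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take $a=486^{-3}$ and $b=\lfloor k/6\rfloor\ge k/12$. Note that $\mu(b,1,1)=(486b)^3$.

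Suppose first that $m<(486b)^3$. Put $b_0=\lfloor m^{1/3}/486\rfloor$. If $b_0\ge1$, then $\mathcal C(b_0,1,1)$ gives $\phi\ge(2b_0)^3\ge am$. If $b_0=0$, a one-word corpus gives $\phi\ge am$. Either bound suffices, since $F(ak,m)\le m$.

Otherwise, take the largest $g\ge1$ with $\mu(b,g,1)\le m$. Then take the largest $\rho\le b$ with $\mu(b,g,\rho)\le m$. We use the corpus $\mathcal C(b,g,\rho)$.

If $\rho<b$, then $m<\mu(b,g,\rho+1)$, and so $m^{2/(g+2)}\le4\cdot3^{4g+6}\rho^2B^{g+1}$. Lemma 4 gives
$$\phi\ge\rho^2B^{2g+1}\ge\frac1{2916}\Big(\frac B{81}\Big)^gm^{2/(g+2)}.$$
Since $B\ge k(g+1)/12$, this is at least $aF(ak,m)$.

If $\rho=b$, put $B_1=2b(g+1)\le2B$. From $m<\mu(b,g+1,1)$ we get $m^{2/(g+3)}\le3^{4g+10}B_1^{g+2}$. Using $4g^2\le4^g$,
$$\phi\ge\frac{B^{2g+3}}{4g^2}\ge\frac{B_1^{2g+3}}{8\cdot16^g}\ge\frac1{365}\Big(\frac{B_1}{1296}\Big)^{g+1}m^{2/(g+3)}.$$
Since $B_1\ge k(g+2)/12$, comparison with term $g+1$ of the minimum again gives $\phi\ge aF(ak,m)$. □

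### 6.2 Consequences

**Corollary 1.** *The worst-case approximation ratio of MLC on corpora with at most $m$ tokens is $\Theta(m^{2/3})$.*

*Proof.* For the upper bound, apply Theorem 1 with $g=1$ and $k$ equal to the optimum. For the lower bound, $\mathcal C(b,1,1)$ has at most $(486b)^3$ tokens and ratio at least $8b^3/(6b)$. □

Suppose next that $k=\lceil m^\delta\rceil$ for a fixed $\delta>0$. For large $m$, the terms with $g>2/\delta$ exceed the term with $g=0$ on both sides of Theorem 2. Hence
$$\Phi(k,m)=\Theta\big(\min_{g\ge0}k^gm^{2/(g+2)}\big),$$
with constants depending on $\delta$. The minimizing term changes when $1/\delta$ passes a triangular number, as Table 1 shows.

| Range of $\delta$ | Order of $\Phi(k,m)$ |
|---|---|
| $[1/3,\,1]$ | $m$ |
| $[1/6,\,1/3]$ | $k\,m^{2/3}$ |
| $[1/10,\,1/6]$ | $k^2m^{1/2}$ |
| $[1/15,\,1/10]$ | $k^3m^{2/5}$ |

Table 1: Worst-case expected grammar size when the optimum is at most $k=\lceil m^\delta\rceil$.

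For smaller optima, the number of generations is unbounded.

**Corollary 2.** *If $m\to\infty$ and $6\le k\le m^{o(1)}$, then*
$$\Phi(k,m)=\exp\Big((2+o(1))\sqrt{\ln m\cdot\ln(k^2\ln m)}\Big).$$

*Proof.* Put $\ell=\ln m$, $\lambda=\ln(k\sqrt\ell)$ and $\gamma=\sqrt{2\ell/\lambda}$. Both $\lambda$ and $\gamma$ tend to infinity, and $\ln(k\gamma)=(1-o(1))\lambda$. For $x\in\{ak,104k\}$, the logarithm of term $g$ of $F(x,m)$ is
$$g\ln\big(x(g+1)\big)+\frac{2\ell}{g+2}.$$
At $g=\lceil\gamma\rceil$, this equals $(2+o(1))\sqrt{2\ell\lambda}$.

No other term is asymptotically smaller. If $g+2\le\gamma/2$, the second summand is at least $2\sqrt{2\ell\lambda}$, and the first is bounded below by an absolute constant. If $g+2>\gamma/2$, then, uniformly in $g$, the sum is at least
$$(1-o(1))\Big((g+2)\lambda+\frac{2\ell}{g+2}\Big)\ge(2-o(1))\sqrt{2\ell\lambda}.$$
Since $2\lambda=\ln(k^2\ln m)$, Theorem 2 gives the claim. □

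### 6.3 Forbidding Reselection

Lemma 4 also applies to MLC-ONCE, because no coin is tossed. The upper bound does not carry over.

**Proposition 1.** *There are corpora with optimum at most 15 and at most two tags per word on which MLC-ONCE has $\mathbb E\phi=\Omega(m)$. Its worst-case ratio is therefore $\Theta(m)$.*

*Proof.* For $i=1,\dots,n$, take a *main* sentence
$$p_1\ p_2\ p_3\ w_i\ q_1\ q_2\ q_3\ q_4\ q_5.$$
Each $p_j$ and $q_j$ has tag set $\{x,z\}$, and $w_i$ has tag set $\{z,u_i\}$, where the $u_i$ are distinct new tags. Add unambiguous sentences with the tag sequences $\#xz\#$, $\#zx\#$ and $\#xx\#$, in $60n$, $40n$ and $20n$ copies respectively. Then $m=489n$. A tagging that uses only $x$, $z$ and $\#$ has at most 15 labels.

The algorithm cannot run out of labels while a word is free. A free $p_j$ or $q_j$ lies in a bigram fitted by $(x,x)$ or $(z,z)$. A free $w_i$ lies in one fitted by a label containing $u_i$. Each of these labels covers everything that it fits when selected, so it is still available.

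The main sentences contain $10n$ bigrams. Among the labels without $\#$, the first three selected are therefore $(x,z)$, $(z,x)$ and $(x,x)$, in that order. In a given main sentence, the following happens with probability $2^{-8}$.

1. Under $(x,z)$, the words $p_2,p_3$ keep $z$, and $q_2,q_3,q_4$ keep $x$. Only $(p_1,p_2)$ and $(q_4,q_5)$ are covered.
2. Under $(z,x)$, the words $q_1,q_2,q_3$ keep $z$. Only $(p_2,p_3)$ and $(q_3,q_4)$ are newly covered.
3. Under $(x,x)$, the bigram $(q_1,q_2)$ is covered.

Now $w_i$ is free and both its neighbors are fixed to $x$. The labels $(x,z)$ and $(z,x)$ cannot be selected again, so $w_i$ receives $u_i$. Hence $\mathbb E\phi\ge n/256$. The bound $\phi\le2m$ gives the matching upper bound on the ratio. □

## 7 Discussion and Conclusion

We have given matching bounds for MLC in terms of the corpus size and the optimum, without a feasibility assumption. Allowing a label to be selected again is a small change to the pseudocode, and it improves the worst-case ratio from $\Theta(m)$ to $\Theta(m^{2/3})$.

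The loss at small optima is due to the algorithm. Greedy set cover applied to single tags finds at most $k(1+\ln m)$ tags that together serve every word (Johnson, 1974). Any tagging with those tags has $O(k^2\log^2m)$ labels. By Corollary 2, MLC admits no bound that is polynomial in $k$ and $\log m$.

Our corpora need tagsets that grow with $m$, since a tagset of size $t$ permits only $t^2+2t$ labels. The results are thus compatible with the good performance reported for 45 part-of-speech tags, and they say nothing about tagging accuracy. It would be interesting to obtain tight bounds that also account for the tagset size, and to analyze the weighted algorithm suggested by Ravi et al. (2014).
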